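# Optimal Convergence Rates of Sequential Algorithms for Additive Clustering with Positive Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the sequential fitting of the additive clustering model with nonnegative weights and an additive constant. For $n$ objects, Hansen, Jaumard and Meyer proved that each iteration of the exact greedy algorithm removes a fraction $\Omega(n^{-4})$ of the squared error. We show that the worst-case fraction is of order $n^{-2}$, and then determine the best rate of any sequential algorithm for this model. For $0\le\eta\le 2^n$, the least $T$ for which the relative squared error after $k$ iterations can always be kept below $(1+\eta)\exp(-k/T)$ is of order $n+n^{3/2}/\sqrt{\eta+1/n}$. In particular, $O(n\log(n/\varepsilon))$ clusters with positive weights explain all but a fraction $\varepsilon$ of the variance of any similarity matrix, whereas the greedy algorithm may need $\Omega(n^2)$ iterations to explain half of it.

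**Keywords:** additive clustering, convergence rate, spectral sparsification.

**Résumé**

Nous étudions l'ajustement séquentiel du modèle de classification additive à poids positifs avec constante additive. Pour $n$ objets, une itération de l'algorithme glouton exact élimine, dans le pire cas, une fraction d'ordre $n^{-2}$ de l'erreur quadratique. Pour $0\le\eta\le 2^n$, le plus petit $T$ tel qu'un algorithme séquentiel garantisse une erreur quadratique relative d'au plus $(1+\eta)\exp(-k/T)$ après $k$ itérations est d'ordre $n+n^{3/2}/\sqrt{\eta+1/n}$.

**Mots clés:** classification additive, vitesse de convergence, approximation spectrale.

## 1 Introduction

In the additive clustering model of Shepard and Arabie [16], the similarity of two objects is a constant plus the total weight of the clusters to which both belong. For $n$ objects, a symmetric matrix $S$ is thus approximated, outside its diagonal, by

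$$\hat S=\sum_{\ell=1}^{k} w_\ell\, p^\ell (p^\ell)^t+c\,ee^t,\qquad p^\ell\in\{0,1\}^n,\quad w_\ell\ge 0,\quad c\in\mathbb R, \tag{1}$$

where $e$ is the vector of ones. The clusters can be fitted together, as in Arabie and Carroll [2], or one at a time, as in Mirkin [11].

Hansen, Jaumard and Meyer [7] solve each step of Mirkin's scheme exactly and prove that four versions of it converge. In three of them, the sum of squared errors is multiplied at each iteration by at most $1-\Omega(n^{-2})$. The fourth, called ADDCLUS-C, is the one that fits model (1). Its guaranteed factor is only

$$1-\frac{4}{(n-2)^2(n+1)^2}. \tag{2}$$

We know of no later improvement of (2).

Related questions have been studied in other fields. The sequential scheme is a form of matching pursuit (Mallat and Zhang [10]). Locatello *et al.* [9] bound the rate of its nonnegative variants in terms of geometric constants of the dictionary. Frieze and Kannan [5] approximate matrices by rectangular blocks with weights of either sign, and Riasanovsky and El Kazdadi [15] observe geometric decay of the error in experiments with a variant of this method. The search for one positive cluster is close to the positive discrepancy problem for graphs, treated by semidefinite methods in Räty, Sudakov and Tomon [13] and in Xu and Zhou [17]. It is also close to the problem of the distance from the barycenter of the cut polytope to its facets (Deza, Laurent and Poljak [4]).

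In this paper we determine, up to absolute constants, how fast model (1) can be fitted sequentially. Errors are measured relative to the variance of $S$, and $n\ge8$. The results are as follows.

* For ADDCLUS-C, (2) can be replaced by $1-1/(\pi^2n(n-1))$. The order is optimal. On one fixed matrix, every method that gives each new cluster its least-squares nonnegative weight needs $n^2/128$ iterations to halve the error (Theorem 1).
* Other weights do much better. Suppose that the error after $k$ iterations must be at most $(1+\eta)\exp(-k/T)$, where $0\le\eta\le2^n$. Our main result (Theorem 2) is that the best possible $T$ has order
$$n+\frac{n^{3/2}}{\sqrt{\eta+1/n}}.$$
This is $n^2$ for $\eta=0$, $n^{3/2}$ for $\eta=1$ and $n$ for $\eta=n$. Bound (2) corresponds to $\eta=0$ and $T$ of order $n^4$.
* If the error may never exceed its initial value, the optimal worst-case number of iterations to reach error $\varepsilon\le 1/2$ has order $\min\{n^2,\ n^{3/2}+n\log(1/\varepsilon)\}$ (Theorem 3).

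The upper bounds use two known tools: Krivine's form [8] of random hyperplane rounding (see also [1, 6]), and the sparsification theorem of Batson, Spielman and Srivastava [3]. The idea of repeating a coarse approximation on the residual, to obtain a logarithmic dependence on the accuracy, is also known; see Mirrokni *et al.* [12]. The lower bounds rest on an inequality for the angle between two clusters (Proposition 6).

Section 2 fixes the definitions. Section 3 treats the addition of one cluster. Section 4 treats the addition of a batch of clusters and gives the new algorithm. Section 5 contains the lower bounds, and the convergence theorems follow in Section 6.

## 2 The sequential approach

Throughout, $n\ge 8$, all matrices are real and symmetric, and the constants in $O$, $\Omega$ and $\Theta$ are absolute. We write $\langle A,B\rangle=\sum_{i,j}a_{ij}b_{ij}$ and $\|A\|=\langle A,A\rangle^{1/2}$. The largest absolute value of an eigenvalue of $A$ is $\|A\|_2$, and the sum of these absolute values is $\|A\|_*$. The matrix $A^\circ$ is obtained from $A$ by setting its diagonal to zero. We use the standard inequalities

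$$\|A\|_2\le\|A\|\le\|A\|_*,\quad \|A\|^2\le n\|A\|_2^2,\quad \langle A,B\rangle\le\|A\|_*\|B\|_2,\quad \|A^\circ\|_2\le2\|A\|_2. \tag{3}$$

Diagonal entries play no role in the model, so similarity and residual matrices are taken in the space $\mathcal Z$ of matrices with zero diagonal. The sum of squared errors is $\Phi(A)=\|A\|^2$. We identify a cluster with its characteristic vector $p$, write $|p|$ for its size, and put

$$Q_p=(pp^t)^\circ,\qquad J=(ee^t)^\circ .$$

A matrix $A\in\mathcal Z$ is *centered* if $\langle A,J\rangle=0$. The mean similarity can be absorbed in the additive constant. We therefore assume that the initial matrix $S^0$ is centered, so that $\Phi(S^0)$ is the total variance to be explained.

A *positive sequence* from $S^0$ is a sequence of residual matrices

$$S^{k}=S^{k-1}-w_kQ_{p^k}-c_kJ,\qquad p^k\in\{0,1\}^n,\quad w_k\ge0,\quad c_k\in\mathbb R. \tag{4}$$

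Each step of (4) is one iteration. Clusters may be repeated and weights may be zero. By a sequential algorithm we mean any rule that produces such a sequence.

A positive sequence is a *least-squares sequence* if, for each $k$, the pair $(w_k,c_k)$ minimizes $\Phi(S^k)$ subject to $w_k\ge0$, given $S^{k-1}$ and $p^k$. Every $S^k$ is then centered. Moreover $S^{k-1}-S^k$ is the projection of $S^{k-1}$ on a convex cone, so

$$\Phi(S^{k-1})-\Phi(S^k)=\|S^{k-1}-S^k\|^2. \tag{5}$$

Algorithm ADDCLUS-C produces a least-squares sequence in which $p^k$ is also chosen optimally.

For $\eta\ge0$, let $T(n,\eta)$ be the infimum of the numbers $T>0$ such that every centered $S^0$ has a positive sequence with

$$\Phi(S^k)\le(1+\eta)\exp(-k/T)\,\Phi(S^0)\qquad\text{for all }k\ge0. \tag{6}$$

Statements about running time refer to exact real arithmetic, with elementary functions, symmetric eigendecompositions and Gaussian random numbers available. Randomness will affect running times, but the error bounds hold for every run.

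## 3 The positive problem with one cluster

### 3.1 Mathematical properties

We need random clusters with prescribed correlations. The construction is Krivine's [8], and we include the short proof.

**Proposition 1** *Let $Z\in\mathcal Z$ satisfy $\|Z\|_2\le1/2$ or $\|Z\|\le2/\pi$. There is a random vector $x\in\{-1,1\}^n$, which can be sampled in polynomial time, such that $\mathbb E x=0$ and $\mathbb E\,xx^t=I+Z$. The cluster $p=(e+x)/2$ satisfies $\mathbb E\,Q_p=(J+Z)/4$.*

**Proof:**
Define $Y\in\mathcal Z$ by $y_{ij}=\sin(\pi z_{ij}/2)$. We first check that $\|Y\|_2\le1$. Under the second hypothesis, $\|Y\|_2\le\|Y\|\le\frac\pi2\|Z\|\le1$.

Under the first hypothesis, note that the entrywise $q$-th power of $Z$ is a principal submatrix of its $q$-th Kronecker power. Its spectral norm is therefore at most $\|Z\|_2^q$. The sine series gives $\|Y\|_2\le\sinh(\pi/4)<1$.

Let $g$ be a Gaussian vector with mean zero and covariance $I+Y$, and let $x_i$ be the sign of $g_i$. Then $\mathbb Ex=0$. As $|z_{ij}|\le1$, the classical arcsine formula gives $\mathbb E\,x_ix_j=\frac2\pi\arcsin y_{ij}=z_{ij}$ for $i\ne j$. The last assertion follows from $4p_ip_j=1+x_i+x_j+x_ix_j$. ■

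### 3.2 Convergence rate

The next proof is a rounding argument of the kind used for discrepancy in [13, 17]. The norm $\|A\|_*$ plays a similar role in the work of Räty and Tomon [14] on large cuts.

**Proposition 2** *Let $A\ne0$ be centered.*

*(a) Some cluster, with its least-squares nonnegative weight and constant, decreases $\Phi(A)$ by at least $\Phi(A)/(\pi^2n(n-1))$.*

*(b) A cluster for which the decrease is at least $\|A\|_*^2/(256n^2)$ can be found in expected polynomial time.*

**Proof:**
Put $N=n(n-1)$. For a cluster $p$, let $X=|p|(|p|-1)$ and $\bar Q_p=Q_p-(X/N)J$. This matrix is centered, and

$$\langle A,\bar Q_p\rangle=\langle A,Q_p\rangle,\qquad \|\bar Q_p\|^2=X(1-X/N)\le N/4 .$$

If $\langle A,Q_p\rangle>0$, the least-squares weight is $\langle A,Q_p\rangle/\|\bar Q_p\|^2>0$. The decrease of $\Phi$ is then

$$\frac{\langle A,Q_p\rangle^2}{\|\bar Q_p\|^2}\ge\frac4N\langle A,Q_p\rangle^2. \tag{7}$$

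For (a), apply Proposition 1 to $Z=2A/(\pi\|A\|)$. Then $\mathbb E\langle A,Q_p\rangle=\|A\|/(2\pi)$. Some cluster attains at least this value, and (7) gives the result.

For (b), let $B$ be obtained from $A$ by replacing each eigenvalue by its sign, and take $Z=B^\circ/4$. By (3), $\|Z\|_2\le1/2$. Since $A$ has zero diagonal, $\langle A,B^\circ\rangle=\langle A,B\rangle=\|A\|_*$. Hence

$$\mathbb E\langle A,Q_p\rangle=\|A\|_*/16 .$$

We always have $\langle A,Q_p\rangle\le\|A\|\,\|\bar Q_p\|\le n\|A\|_*/2$. The event $\langle A,Q_p\rangle\ge\|A\|_*/32$ therefore has probability at least $1/(16n)$. We sample until it occurs and apply (7). ■

## 4 The positive problem with a batch of clusters

In this section the weights are no longer chosen by least squares. We select $O(n)$ clusters together, in such a way that their errors largely cancel in the spectral norm, and then add them one at a time.

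### 4.1 Mathematical properties

**Proposition 3 (Batson, Spielman and Srivastava [3, Theorem 3.1])** *Let $d>1$ be an integer, and let $v_1,\dots,v_r\in\mathbb R^n$ satisfy $\sum_\ell v_\ell v_\ell^t=I$. One can compute in $O(dn^3r)$ time numbers $s_\ell\ge0$, at most $dn$ of them nonzero, such that all eigenvalues of $\sum_\ell s_\ell v_\ell v_\ell^t$ lie between $1$ and $(d+1+2\sqrt d)/(d+1-2\sqrt d)$.*

Suppose only that $\Sigma=\sum_\ell v_\ell v_\ell^t$ is positive definite. Apply the proposition to the vectors $\Sigma^{-1/2}v_\ell$, and multiply the $s_\ell$ by $1-2\sqrt d/(d+1)$. This gives

$$\Big\|\sum_\ell s_\ell v_\ell v_\ell^t-\Sigma\Big\|_2\le\frac{2}{\sqrt d}\|\Sigma\|_2. \tag{8}$$

**Proposition 4** *Let $m=7200n$, let $\rho>0$, and let $Z\in\mathcal Z$ satisfy $\|Z\|_2\le\rho$. One can find in expected polynomial time $m$ clusters $p^\ell$, weights $w_\ell\ge0$ and constants $c_\ell$ whose partial sums $M^k=\sum_{\ell\le k}(w_\ell Q_{p^\ell}+c_\ell J)$ satisfy*

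$$\|Z-M^m\|_2\le\rho/4,\qquad \|M^k\|_2\le20\rho\quad(0\le k\le m).$$

**Proof:**
By Proposition 1, there is a random sign vector $x$ with $\mathbb E\,xx^t=\Sigma_0$, where $\Sigma_0=I+Z/(2\rho)$. The eigenvalues of $\Sigma_0$ lie in $[1/2,3/2]$.

Let $\Sigma$ be the average of $20000n^2$ independent copies of $xx^t$. Each entry of $xx^t$ has variance at most $1$, so $\mathbb E\|\Sigma-\Sigma_0\|^2\le1/20000$. Thus $\|\Sigma-\Sigma_0\|\le1/100$ with probability at least $1/2$. We repeat the sampling until this holds. Then $\Sigma$ is positive definite and $\|\Sigma\|_2\le1.51$.

Using (8) with $d=3600$, we obtain sign vectors $x^i$ and numbers $u_i\ge0$ such that

$$G=\sum_{i=1}^{3600n}u_i\,x^i(x^i)^t\qquad\text{satisfies}\qquad \|G-\Sigma_0\|_2\le\frac{1.51}{30}+\frac1{100}<\frac1{16}.$$

In particular $\|G\|_2\le2$. The terms of $G$ are positive semidefinite, so every sum of some of them has spectral norm at most $2$. For a single term this reads $nu_i\le2$.

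For each $i$, take in succession the two clusters $(e+x^i)/2$ and $(e-x^i)/2$. Give each the weight $4\rho u_i$ and the constant $-\rho u_i$. Their contributions are

$$\rho u_i\Big(x^i(x^i)^t\pm\big(x^ie^t+e(x^i)^t\big)\Big)^\circ. \tag{9}$$

These add up to $2\rho u_i(x^i(x^i)^t)^\circ$. Hence $M^m=2\rho G^\circ$, and by (3),

$$\|Z-M^m\|_2=2\rho\,\|(\Sigma_0-G)^\circ\|_2\le\rho/4.$$

For even $k$ we have $M^k=2\rho (G')^\circ$, where $G'$ is a partial sum of $G$. So $\|M^k\|_2\le8\rho$. For odd $k$ there is one further term (9), whose spectral norm is at most $6\rho nu_i\le12\rho$. ■

### 4.2 Solution

The algorithm, which we call ADDCLUS-B, has a parameter $\eta\in[0,n]$ and is given in Table 1. Its first loop takes least-squares steps as long as Proposition 2(b) guarantees that they are efficient. Let $A$ be the residual when this loop ends. Each batch of the second loop removes a fraction $\delta$ of what is left of $A$, together with the error made by the preceding batch.

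> $R\leftarrow S^0$
>
> **While** $\|R\|_*>\sqrt{\eta n}\,\|R\|$
>
> &emsp;Find a cluster $p$ for $R$ by Proposition 2(b), with its least-squares $w$ and $c$
>
> &emsp;$R\leftarrow R-wQ_p-cJ$
>
> **EndWhile**
>
> **If** $R=0$ **Then** stop
>
> $A\leftarrow R$; $\ \delta\leftarrow\frac1{200}\sqrt{\eta/n}$; $\ \theta\leftarrow1$
>
> **While** (more clusters are wanted)
>
> &emsp;Apply Proposition 4 with $Z=R-(1-\delta)\theta A$ and $\rho=2\delta\theta\|A\|$
>
> &emsp;**For** $\ell=1,\dots,m$: $\ R\leftarrow R-w_\ell Q_{p^\ell}-c_\ell J$
>
> &emsp;$\theta\leftarrow(1-\delta)\theta$
>
> **EndWhile**

Table 1: Algorithm ADDCLUS-B

Every update of $R$ counts as one iteration, so a batch counts as $m$ iterations. If the algorithm stops with $R=0$, the sequence is continued with zero weights and constants.

### 4.3 Convergence rate

**Proposition 5** *For $0\le\eta\le n$, algorithm ADDCLUS-B takes expected polynomial time per iteration and produces a positive sequence satisfying (6) with*

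$$T=\frac{720000\,n^{3/2}}{\sqrt{\max\{\eta,1/n\}}}.$$

**Proof:**
In the first loop, $\|R\|_*^2\ge\max\{\eta n,1\}\,\Phi(R)$. By Proposition 2(b), each of its iterations removes a fraction at least

$$\frac{\max\{\eta n,1\}}{256n^2}\ge\frac{\sqrt{\max\{\eta n,1\}}}{256n^2}\ge\frac1T$$

of the error, and so multiplies $\Phi$ by at most $\exp(-1/T)$. If $\eta<1/n$, this loop can end only with $R=0$, and we are done.

It remains to prove (6) for the second loop, with $A$ as the initial matrix and $1/n\le\eta\le n$. By scaling we may assume $\|A\|=1$. Then

$$\|A\|_2\le1,\qquad \|A\|_*\le\sqrt{\eta n},\qquad \delta\le\frac{\min\{\eta,1\}}{200}.$$

Put $\theta_j=(1-\delta)^j$. We claim that after $j$ batches

$$R=\theta_jA+E_j\qquad\text{with}\qquad\|E_j\|_2\le\delta\theta_j. \tag{10}$$

This holds for $j=0$ with $E_0=0$. If it holds for $j$, the next batch is computed for $Z=\delta\theta_jA+E_j$. We have $\|Z\|_2\le2\delta\theta_j=\rho$, so Proposition 4 applies. After the batch, $E_{j+1}=Z-M^m$, and

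$$\|E_{j+1}\|_2\le\delta\theta_j/2\le\delta\theta_{j+1}.$$

This proves the claim.

Now consider the residual after $k$ iterations of the second loop, where $jm\le k<(j+1)m$. By (10) and the bound on partial sums, it has the form $\theta_j(A+E)$ with $\|E\|_2\le41\delta$. By (3),

$$\|A+E\|^2\le1+82\,\delta\sqrt{\eta n}+41^2\delta^2n=1+\Big(\frac{82}{200}+\frac{41^2}{200^2}\Big)\eta\le1+\frac\eta2 .$$

Since $T=m/(2\delta)$, we also have

$$\theta_j^2\le\exp(-2\delta j)\le\exp(2\delta)\exp(-k/T)\le(1+3\delta)\exp(-k/T).$$

The bound on $\delta$ gives $(1+\eta/2)(1+3\delta)\le1+\eta$, which proves (6). The running time follows from Propositions 2 and 4. ■

## 5 Lower bounds

### 5.1 The angle between two clusters

Let $\mathcal H$ be the subspace of $\mathcal Z$ formed by the matrices whose rows all sum to zero. The matrix $J$ is orthogonal to $\mathcal H$. Let $H_p$ be the orthogonal projection of $Q_p$ on $\mathcal H$.

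For $B\in\mathcal H$ we have $p^tBp=(e-p)^tB(e-p)$, so $H_p=H_{e-p}$. In particular $H_p=0$ if $|p|\le1$ or $|p|\ge n-1$. The next result says that in $\mathcal H$ one cluster can cancel only a small part of another, whatever their sizes.

**Proposition 6** *For all clusters $p$ and $q$,*

$$\langle H_p,H_q\rangle\ge-\frac4n\,\|H_p\|\,\|H_q\| .$$

**Proof:**
After taking complements, we may assume that $s=|p|$ and $s'=|q|$ lie in $[2,n/2]$. Put $r=n-s$, and define $F\in\mathcal Z$ by

$$f_{ij}=\begin{cases}\dfrac1{s(s-1)}&\text{if }p_i=p_j=1,\\[2mm] -\dfrac1{sr}&\text{if }p_i\ne p_j,\\[2mm] \dfrac1{r(r-1)}&\text{if }p_i=p_j=0\end{cases}\qquad(i\ne j).$$

Then $F\in\mathcal H$, $\langle F,Q_p\rangle=1$, and

$$\|F\|^2=\frac1{s(s-1)}+\frac2{sr}+\frac1{r(r-1)}=\frac{(n-1)(n-2)}{s(s-1)r(r-1)} .$$

The matrix $H_p$ is invariant under the permutations that preserve $p$, so it is constant on each of the three types of entries above. Its zero row sums force it to be a multiple of $F$. Hence

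$$H_p=\frac{F}{\|F\|^2}=\|H_p\|^2F,\qquad \|H_p\|^2=\frac{s(s-1)r(r-1)}{(n-1)(n-2)}. \tag{11}$$

Since $sr\le n^2/4$, we have

$$\frac{(s-1)(r-1)}{sr}=1-\frac{n-1}{sr}\le\frac{(n-2)^2}{n^2}.$$

Since $s'\le n/2$, we have $(n-s')(n-s'-1)\ge n(n-2)/4$. Formula (11), applied to $p$ and to $q$, therefore gives

$$\|H_p\|\le\frac{sr}{n},\qquad \|H_q\|\ge\frac{s'-1}{2}. \tag{12}$$

Let $q$ have $\alpha$ objects inside $p$ and $\beta=s'-\alpha$ objects outside. Then

$$\langle F,H_q\rangle=\langle F,Q_q\rangle=\frac{\alpha(\alpha-1)}{s(s-1)}+\frac{\beta(\beta-1)}{r(r-1)}-\frac{2\alpha\beta}{sr}.$$

If $\alpha\beta=0$, this is nonnegative and we are done. Otherwise $\alpha,\beta\ge1$, and the first two terms add up to at least

$$\frac{(\alpha-1)^2}{s^2}+\frac{(\beta-1)^2}{r^2}\ge\frac{2(\alpha-1)(\beta-1)}{sr}.$$

Thus $\langle F,H_q\rangle\ge-2(s'-1)/(sr)$. By (11) and (12),

$$\langle H_p,H_q\rangle\ge-\|H_p\|^2\,\frac{4\|H_q\|}{sr}\ge-\frac4n\|H_p\|\,\|H_q\|. \qquad ■$$

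### 5.2 A slowly converging instance

Fix a cluster $p^*$ of size $\lfloor n/2\rfloor$ and put

$$S^*=-H_{p^*}/\|H_{p^*}\| .$$

This matrix is centered and $\Phi(S^*)=1$. For even $n$ it is, up to scaling, the centered adjacency matrix of the balanced complete bipartite graph. That graph is a standard example of small positive discrepancy (see [13]).

For a positive sequence from $S^0=S^*$, define

$$a_k=w_k\|H_{p^k}\|,\qquad \sigma_k=\frac4n\sum_{\ell=1}^ka_\ell .$$

Proposition 6 gives $\langle S^*,Q_q\rangle=\langle S^*,H_q\rangle\le\frac4n\|H_q\|$ for every cluster $q$. As the weights are nonnegative, $\langle S^*,S^k\rangle\ge1-\sigma_k$. Consequently

$$0\le\|S^k-S^*\|^2\le\Phi(S^k)-1+2\sigma_k. \tag{13}$$

**Proposition 7** *Every least-squares sequence from $S^*$ satisfies $\Phi(S^k)\ge1-64k/n^2$.*

**Proof:**
Put $v=1-\Phi(S^k)\ge0$. The projection of $S^{\ell-1}-S^\ell$ on $\mathcal H$ is $w_\ell H_{p^\ell}$, so $a_\ell\le\|S^{\ell-1}-S^\ell\|$. By (5), $\sum_{\ell\le k}a_\ell^2\le v$. Then (13) and the Cauchy–Schwarz inequality give $v\le2\sigma_k\le\frac8n\sqrt{kv}$. Hence $v\le64k/n^2$. ■

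For arbitrary weights, (5) is not available. We use instead the fact that $n/8$ clusters are too few to cancel one another. Put $b=\lfloor n/8\rfloor$, and note that $b\ge n/16$.

**Proposition 8** *Consider any positive sequence from $S^*$, and let $\eta\ge0$.*

*(a) If $\Phi(S^\ell)\le1+\eta$ for all $\ell\le k$, then, with $j=\lceil k/b\rceil$,*

$$\Phi(S^k)\ge1-8j\sqrt{\eta/n}-16j^2/n .$$

*(b) If the sequence satisfies (6), then*

$$4\sqrt{\frac{1+\eta}{n}}\left(1+\frac{32T}{n}\right)\ge1 .$$

**Proof:**
Let $0\le h<h'\le h+b$, and let the sums below run over $h<\ell\le h'$. Projecting on $\mathcal H$, then using Proposition 6 and the Cauchy–Schwarz inequality, we get

$$\|S^h-S^{h'}\|^2\ge\Big\|\sum w_\ell H_{p^\ell}\Big\|^2\ge\sum a_\ell^2-\frac4n\Big(\sum a_\ell\Big)^2\ge\Big(\frac1b-\frac4n\Big)\Big(\sum a_\ell\Big)^2 .$$

Since $1/b\ge8/n$, it follows that

$$\sigma_{h'}-\sigma_h\le\frac2{\sqrt n}\,\|S^h-S^{h'}\|. \tag{14}$$

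For (a), choose $0=k_0<k_1<\dots<k_j=k$ with gaps at most $b$, and put $y_i=\sqrt{\eta+2\sigma_{k_i}}$. By (13), $\|S^{k_i}-S^*\|\le y_i$. By (14) and the triangle inequality,

$$y_{i+1}^2-y_i^2\le\frac4{\sqrt n}(y_i+y_{i+1}).$$

Hence $y_{i+1}-y_i\le4/\sqrt n$, and so $y_j\le\sqrt\eta+4j/\sqrt n$. Using (13) once more, $\Phi(S^k)\ge1-2\sigma_k=1+\eta-y_j^2$, which gives (a).

For (b), note that $S^k\to0$. The inequality $\langle S^*,S^k\rangle\ge1-\sigma_k$ then shows that $\sup_k\sigma_k\ge1$. Summing (14) over consecutive blocks of length $b$ gives

$$1\le\frac4{\sqrt n}\sum_{i\ge0}\|S^{ib}\|\le4\sqrt{\frac{1+\eta}{n}}\sum_{i\ge0}\exp\Big(-\frac{ib}{2T}\Big)\le4\sqrt{\frac{1+\eta}{n}}\Big(1+\frac{2T}{b}\Big).$$

The result follows from $b\ge n/16$. ■

### 5.3 The number of clusters

The last bound is a standard counting argument. It holds for weights of either sign and for any method of fitting. Let $D=(n-2)(n+1)/2$ be the dimension of the space of centered matrices.

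**Proposition 9** *Let $0<\varepsilon<1$. Suppose that every centered matrix $A$ can be approximated by $k$ weighted clusters and a constant with squared error at most $\varepsilon\Phi(A)$. Then*

$$k\ge\min\Big\{\frac D2,\ \frac{n-2}{16}\log_2\frac1\varepsilon\Big\}.$$

**Proof:**
Assume $k<D/2$. Centering an approximation of $A$ does not increase its error. After centering, all the approximations lie in a union of at most $2^{nk}$ subspaces, one for each choice of the clusters. We enlarge each of them, within the space of centered matrices, to dimension exactly $k$.

Let $A$ be a standard Gaussian element of the space of centered matrices, and fix one of these subspaces. Let $U$ be the squared distance from $A$ to it, and $V$ the squared norm of the projection of $A$ on it. These are independent chi-squared variables with $D-k$ and $k$ degrees of freedom. By Markov's inequality,

$$\Pr\big(U\le\varepsilon(U+V)\big)\le\mathbb E\exp\Big(\frac V4-\frac{1-\varepsilon}{4\varepsilon}U\Big)=2^{k/2}\Big(\frac{2\varepsilon}{1+\varepsilon}\Big)^{(D-k)/2}\le2^{k/2}\varepsilon^{D/8}.$$

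The last step uses $2\varepsilon/(1+\varepsilon)\le\sqrt\varepsilon$.

By hypothesis, this event always occurs for at least one of the subspaces. Hence $2^{(n+1)k}\varepsilon^{D/8}\ge1$, that is, $k\ge\frac{n-2}{16}\log_2(1/\varepsilon)$. ■

## 6 Convergence

We begin with the exact algorithm of [7]. The factor below is smaller than (2) for every $n\ge8$.

**Theorem 1** *For every centered $S^0$, algorithm ADDCLUS-C satisfies*

$$\Phi(S^k)\le\Big(1-\frac1{\pi^2n(n-1)}\Big)^k\Phi(S^0).$$

*For $S^0=S^*$, every least-squares sequence, including that of ADDCLUS-C, satisfies*

$$\Phi(S^k)\ge\Big(1-\frac{64k}{n^2}\Big)\Phi(S^0).$$

*Thus ADDCLUS-C needs $\Theta(n^2)$ iterations in the worst case to halve the error.*

**Proof:**
The residuals of ADDCLUS-C are centered, and its step is at least as good as that of Proposition 2(a). The second inequality is Proposition 7. ■

The main result covers all sequential algorithms for model (1).

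**Theorem 2** *For $n\ge8$ and $0\le\eta\le2^n$,*

$$T(n,\eta)=\Theta\left(n+\frac{n^{3/2}}{\sqrt{\eta+1/n}}\right).$$

*This order is attained by ADDCLUS-B with parameter $\min\{\eta,n\}$.*

**Proof:**
The upper bound follows from Proposition 5. For the lower bound, suppose that (6) can be achieved with a given $T$ for every centered $S^0$. Put $\zeta=\eta+1/n$. We show that

$$T\ge\frac n{40}\qquad\text{and}\qquad T\ge\frac{n^{3/2}}{5000\sqrt\zeta}. \tag{15}$$

Take $k=\lceil D/2\rceil-1$, so that $D/4\le k<D/2$, and put $\varepsilon=(1+\eta)\exp(-k/T)$. If $\varepsilon<1$, Proposition 9 gives

$$\log_2(1/\varepsilon)\le\frac{16k}{n-2}\le4(n+1).$$

This also holds trivially if $\varepsilon\ge1$. As $1+\eta\le2^{n+1}$, we obtain $k/T\le5(n+1)\ln2$. Hence $T\ge(n-2)/(40\ln2)\ge n/40$, which is the first bound in (15).

For the second bound, suppose first that $\zeta\ge1/200$. Then $1+\eta\le201\zeta$, and the first bound gives $1+32T/n\le72T/n$. Proposition 8(b) yields

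$$T\ge\frac{n^{3/2}}{288\sqrt{201\zeta}}\ge\frac{n^{3/2}}{5000\sqrt\zeta}.$$

Suppose now that $\zeta<1/200$. Inequality (6) remains true with $\zeta$ in place of $\eta$. Let $j=\lceil\sqrt{\zeta n}\,\rceil$. Since $\zeta n\ge1$, we have $j\le2\sqrt{\zeta n}$. Proposition 8(a), applied with $\zeta$ at iteration $jb$ of the sequence from $S^*$, gives

$$(1+\zeta)\exp(-jb/T)\ge\Phi(S^{jb})\ge1-80\zeta\ge\exp(-160\zeta).$$

Thus $jb/T\le161\zeta$, and

$$T\ge\frac{\sqrt{\zeta n}\cdot n/16}{161\zeta}\ge\frac{n^{3/2}}{5000\sqrt\zeta}. \qquad ■$$

**Corollary 1** *For $0<\varepsilon\le1/2$, every similarity matrix has a representation (1) with $O(n\log(n/\varepsilon))$ clusters that leaves at most a fraction $\varepsilon$ of its variance unexplained. For $2^{-n}\le\varepsilon\le1/n$ this order is optimal in the worst case, even if negative weights and non-sequential methods are allowed.*

**Proof:**
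Apply Proposition 5 with $\eta=n$. The lower bound is Proposition 9, since $\log(n/\varepsilon)\le2\log(1/\varepsilon)$ in the stated range. ■

The sequence behind Corollary 1 may pass through residuals much larger than $S^0$. The next theorem gives the cost of forbidding this. Let $K(n,\varepsilon)$ be the least $K$ such that every centered $S^0$ has a positive sequence with

$$\Phi(S^k)\le\Phi(S^0)\quad\text{for all }k\le K,\qquad \Phi(S^K)\le\varepsilon\,\Phi(S^0).$$

**Theorem 3** *For $n\ge8$ and $0<\varepsilon\le1/2$,*

$$K(n,\varepsilon)=\Theta\big(\min\{n^2,\ n^{3/2}+n\log(1/\varepsilon)\}\big).$$

**Proof:**
Write $K=K(n,\varepsilon)$. Proposition 9 gives $K=\Omega(\min\{n^2,n\log(1/\varepsilon)\})$, and in particular $K=\Omega(n)$. Proposition 8(a) with $\eta=0$ gives $\lceil K/b\rceil\ge\sqrt{n/32}$, so $16K/n+1\ge\sqrt{n/32}$. Together with $K=\Omega(n)$, this shows that $K=\Omega(n^{3/2})$. The lower bound follows.

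For the upper bound, let $\Phi(S^0)=1$. We restart ADDCLUS-B in stages, using the decrease already obtained to afford a larger $\eta$. At the end of each stage we center the residual by changing the last constant, which cannot increase $\Phi$.

Put $\lambda_i=2^i/n$ for $i\ge0$. By Proposition 5 with $\eta=0$, a preliminary stage of $O(n)$ iterations reaches $\Phi\le\exp(-\lambda_0)$ without exceeding $1$.

Stage $i$ starts with $\Phi\le\exp(-\lambda_i)$. Put

$$\eta_i=\exp(\lambda_i)-1,\qquad T_i=720000\,\big(n+n^{3/2}/\sqrt{\eta_i}\big),$$

and run ADDCLUS-B with parameter $\min\{\eta_i,n\}$ for $\lceil2\lambda_iT_i\rceil\le3\lambda_iT_i$ iterations. By Proposition 5, the error after $k$ iterations of this stage is at most $\exp(-k/T_i)$. It therefore never exceeds $1$, and it ends at a value at most $\exp(-\lambda_{i+1})$.

Only the stages with $\lambda_i<\ln(1/\varepsilon)$ are needed, and for these $\sum_i\lambda_i\le2\ln(1/\varepsilon)$. Since $\eta_i\ge\max\{\lambda_i,\lambda_i^3/6\}$, we also have

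$$\sum_i\frac{\lambda_i}{\sqrt{\eta_i}}\le\sum_i\min\Big\{\sqrt{\lambda_i},\sqrt{6/\lambda_i}\Big\}=O(1).$$

The total number of iterations is thus $O(n^{3/2}+n\log(1/\varepsilon))$.

It remains to show that $K=O(n^2)$. Run the above procedure until $\Phi\le1/(4n^2)$, which takes $O(n^{3/2})$ iterations. All entries $r_{ij}$ of the residual then lie in $[-1/(2n),1/(2n)]$. Let $\mu$ be the least off-diagonal entry. Add each pair $\{i,j\}$ as a cluster with weight $r_{ij}-\mu\ge0$, using the constant $\mu$ at the first of these iterations and $0$ afterwards. The entries of the successive residuals lie in $[0,1/n]$, so $\Phi\le1$ throughout. After $n(n-1)/2$ iterations the residual is zero. ■

The lower bound of Theorem 3 applies in particular to every sequential algorithm for (1) whose error decreases at each iteration. The sequence that attains the upper bound stays below the initial error, but need not be monotone.

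These are worst-case results. The constants of ADDCLUS-B are large, and we make no claim about its performance on data of the sizes treated in [7]. Two questions remain open here. The first is whether the factor $\log n$ in Corollary 1 is necessary for fixed $\varepsilon$. The second is whether ADDCLUS-C can need as many as $\Omega(n^2\log(1/\varepsilon))$ iterations when $\varepsilon$ is small.
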